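\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\ox{\bar x}
\def\h{\hfill$\square$}
\def\tr{\operatorname{tr}}
\def\spn{\operatorname{span}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf OPTIMAL MATRIX-VECTOR QUERY BOUNDS FOR SYLVESTER PROBLEMS WITH MANY POINTS, AND THE ADVANTAGE OF RANDOMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We study how many matrix-vector queries are needed to approximate, within a factor $1+\eps$, the smallest ball that encloses $m\ge 1/\eps$ points and has its center in a given $n$-dimensional hyperplane. For deterministic algorithms the answer, up to absolute constants, is $\min\{n,\,1/\eps,\,(\ln^2m/\eps)^{1/3}\}$. For randomized algorithms it is $\min\{n,\,(\ln m/\eps)^{1/3}\}$, provided that $\ln m\le\eps^{-1/6}$. Thus acceleration must pay for the number of points, and randomization lowers the price. The same formulas hold for linear separation with margin $\sqrt{2\eps}$. The deterministic formula also holds for the classical unconstrained problem when $m\ge\eps^{-3}$ and $n\ge2m$. Both optimal algorithms are based on log-exponential smoothing.

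\medskip
\noindent{\bf Key words.} Sylvester problem; log-exponential smoothing; majorization; linear separation; query complexity; randomization.\par}

\section{Introduction}

The \emph{smallest enclosing ball problem} asks for the ball of least radius that contains $m$ given points. Its planar case goes back to Sylvester \cite{syl}. In high dimensions it is closely tied to the problem of separating data by a hyperplane, and both problems are commonly solved by first-order methods.

An, Giles, Nam and Rector \cite{AGNR} consider a version with convex target sets and a constraint on the center. They freeze the projections onto the targets, which leaves a Sylvester problem for points. They smooth this problem by the log-exponential function as in \cite{ZTS}, apply Nesterov's method \cite{Nes}, and decrease the smoothing parameter $p$ geometrically. The smoothing error is at most $p(1+\ln m)$, and the rate of convergence is left for future work. Such a method uses the points in only two ways: it computes their distances from a trial center, and it forms a weighted sum of them. We call this pair of operations a \emph{query}. It amounts to one product with the data matrix and one with its transpose. It is natural to ask how many queries the best method needs, and whether $\ln m$ belongs to the problem or only to the smoothing.

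For relative accuracy $\eps$, greedy methods use $O(1/\eps)$ queries for every $m$; see \cite{BC,Yil}. Accelerated methods use $\eps^{-1/2}$ queries up to logarithmic factors; see, e.g., \cite{ALY}. For linear separation with margin $\gamma$, which corresponds to $\eps=\gamma^2/2$, the analogous bounds are $O(\gamma^{-2})$ for the perceptron and $O(\sqrt{\ln m}/\gamma)$ for its smoothed version \cite{SP}. Kornowski and Shamir \cite{KS} proved that the perceptron is optimal among deterministic methods when weighted sums are replaced by access to single points. For the queries considered here they proved a deterministic lower bound $\gamma^{-2/3}$, and Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2} reached this exponent, in both cases up to logarithmic factors. These results do not determine the role of $m$. In particular, they place the best bound independent of $m$ anywhere between about $\gamma^{-2/3}$ and $\gamma^{-2}$.

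The goal of this paper is to find the complexity up to absolute constants. For centers constrained to a hyperplane of large dimension, and for $m\ge1/\eps$, we show that it is
$$\min\Big\{\frac1\eps,\Big(\frac{\ln^2m}{\eps}\Big)^{1/3}\Big\}\quad\mbox{(deterministic)},\qquad \Big(\frac{\ln m}{\eps}\Big)^{1/3}\quad\mbox{(randomized, if $\ln m\le\eps^{-1/6}$)}.$$
The same holds for linear separation. Both upper bounds apply to the classical problem, and so does the deterministic lower bound if $m\ge\eps^{-3}$ and the dimension is at least $2m$. There are two consequences. First, no deterministic method improves on the greedy methods or the perceptron by more than a constant factor uniformly in $m$ and the dimension. Second, randomized methods are provably faster on these convex problems, by a factor $(\ln m)^{1/3}$ that can be as large as $\eps^{-1/18}$. We count queries only. Between queries, our algorithms solve explicit convex subproblems.

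The paper has the following plan. Section 2 contains the model, the main theorem and some tools. Sections 3 and 4 present the deterministic and the randomized algorithm. Sections 5 and 6 prove the matching lower bounds.

\section{Problem Formulation and Basic Tools}

In this section we state the main theorem and collect the facts shared by the two algorithms. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $d(x;U)$ for the distance to a set, and $P_V$ for the orthogonal projection onto a subspace $V$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Consider points $(a_i,h_i)\in\R^n\times\R$ for $i=1,\ldots,m$, and let $A$ be the $m\times n$ matrix with rows $a_i$. The smallest enclosing ball with center in $\R^n\times\{0\}$ is found by solving
\begin{equation}\label{P}
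\mbox{minimize } f(x):=\max_{i}f_i(x),\quad\mbox{where } f_i(x):=\|x-a_i\|^2+h_i^2,\ x\in\R^n.
\end{equation}
The \emph{classical problem} is the case $h_1=\cdots=h_m=0$. Since $f-\|\cdot\|^2$ is convex, there is a unique minimizer $x_*$, and with $f_*:=f(x_*)$ we have
\begin{equation}\label{growth}
f(x)\ge f_*+\|x-x_*\|^2\quad\mbox{for all }x\in\R^n.
\end{equation}

\begin{Definition}
A query is a pair $(x,y)\in\R^n\times\R^m$, and its answer consists of $(f_1(x),\ldots,f_m(x))$ and $A^Ty$. An $\eps$-solution is a point $x$ with $f(x)\le(1+\eps)^2f_*$. The deterministic (randomized) complexity is the least $T$ such that some deterministic (randomized) algorithm, given $m,n,\eps$, finds an $\eps$-solution of every instance with at most $T$ queries (with probability at least $2/3$).
\end{Definition}

Answers are exact, and computation between queries is unrestricted. One gradient step of the method of \cite{AGNR} on problem \eqref{P} takes two queries.

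In the \emph{separation problem with margin $\gamma$}, the rows of $A$ have norm at most $1$, and some unit vector $x$ satisfies $\la a_i,x\ra\ge\gamma$ for all $i$. A query $(x,y)$ returns $Ax$ and $A^Ty$. The task is to find $x$ such that all entries of $Ax$ are positive. This is the two-sided model of \cite{KS}.

\begin{Theorem}\label{main}
Let $0<\eps\le1/4$ and $m\ge1/\eps$.\\[1ex]
{\rm\bf(i)} The deterministic complexity of \eqref{P} is $\asymp\min\{n,\,1/\eps,\,(\ln^2m/\eps)^{1/3}\}$.\\[1ex]
{\rm\bf(ii)} If $\ln m\le\eps^{-1/6}$, its randomized complexity is $\asymp\min\{n,\,(\ln m/\eps)^{1/3}\}$.\\[1ex]
{\rm\bf(iii)} Assertions {\rm(i)} and {\rm(ii)} also hold for the separation problem with margin $\sqrt{2\eps}$.\\[1ex]
{\rm\bf(iv)} If $m\ge\eps^{-3}$ and $n\ge2m$, then {\rm(i)} also holds for the classical problem.
\end{Theorem}

The next lemma allows us to prove upper bounds for \eqref{P} and lower bounds for separation.

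\begin{Lemma}\label{red}
An algorithm that finds $\eps$-solutions of \eqref{P} solves the separation problem with margin $\gamma=\sqrt{2\eps}$ with the same number of queries.
\end{Lemma}
{\it Proof} Take $h_i^2:=1-\|a_i\|^2$. Then $f_i(x)=1+\|x\|^2-2\la a_i,x\ra$, so the queries can be answered from $Ax$ and $A^Ty$. Evaluating $f$ at $\gamma$ times a unit vector of margin $\gamma$ gives $f_*\le1-\gamma^2$. An $\eps$-solution satisfies $f(x)\le(1+\eps)^2(1-2\eps)<1$, and hence $\la a_i,x\ra>0$ for all $i$. \h

\medskip
Problem \eqref{P} can be normalized with two queries. The first reveals $a_1$, which we take as the origin. The second reveals $b:=(f_1(0),\ldots,f_m(0))$. Since $\|a_1-x_*\|\le\sqrt{f_*}$, the triangle inequality in $\R^{n+1}$ gives $f(0)\le4f_*$. If $f(0)=0$, the problem is solved. Otherwise we rescale so that
$$f(0)=1,\qquad 1/4\le f_*\le1,\qquad\|a_i\|\le1,\qquad f_i(x)=\|x\|^2-2\la a_i,x\ra+b_i.$$
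These are our \emph{standing assumptions} through Section 4. A query now yields $Ax$ and $A^Ty$, so $n$ further queries reveal the whole problem. Any $x$ with $f(x)\le f_*+\eps/2$ is an $\eps$-solution. We put $L:=1+\ln m$.

Call a subspace $V\subset\R^n$ \emph{known} if we hold a basis of $V$ and its image under $A$. In this case the vectors $P_Va_i$ and the restriction of $f$ to $V$ are available without further queries. So is the concave function
$$\psi_V(\lambda):=\la b,\lambda\ra-\|P_VA^T\lambda\|^2$$
on the simplex $\Delta$ of probability vectors in $\R^m$. It does not increase when $V$ grows. Expanding the square shows that for $\lambda\in\Delta$ and $x\in\R^n$,
\begin{equation}\label{id}
\sum_i\lambda_if_i(x)=\psi_V(\lambda)+\|x-P_VA^T\lambda\|^2-2\la(I-P_V)A^T\lambda,x\ra.
\end{equation}
Both algorithms choose weights $\lambda_t\in\Delta$ and enlarge a known subspace by the rule
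\begin{equation}\label{step}
g_t:=(I-P_{V_t})A^T\lambda_t,\qquad V_{t+1}:=V_t+\spn\{g_t\}.
\end{equation}
This takes two queries, one for $A^T\lambda_t$ and one for $Ag_t$.

\begin{Lemma}\label{basic}
Let $\delta,\sigma>0$, and let $\ox\in V_0$ satisfy $f(\ox)\le f_*+\delta$. Suppose that \eqref{step} holds and that $\psi_{V_t}(\lambda_t)\ge f_*+\sigma\delta$ for $0\le t<T$. Then the vectors $g_t$ are nonzero and mutually orthogonal, and
$$\sum_{t<T}\|g_t\|^{-2}\le\frac4{\sigma^2\delta},\qquad\|P_{V_t}A^T\lambda_t-\ox\|^2\le\delta\quad\mbox{for }t<T.$$
\end{Lemma}
{\it Proof} Identity \eqref{id} at $x=\ox$ gives the second estimate. At $x=x_*$ it gives $\la g_t,x_*\ra\ge\sigma\delta/2$. By construction the $g_t$ are orthogonal to each other and to $\ox$. Bessel's inequality and \eqref{growth} now yield
$$\sum_{t<T}\frac{(\sigma\delta/2)^2}{\|g_t\|^2}\le\|x_*-\ox\|^2\le\delta,$$
which is the first estimate. \h

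\medskip
Let $H(\lambda):=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln m]$ be the entropy. Square roots of vectors, and the product $\circ$, are taken coordinatewise.

\begin{Lemma}\label{ent}
Let $\varphi\colon\R^m\to\R$ be concave and differentiable, let $B$ be a matrix, $z$ a vector and $p>0$. If $\lambda$ maximizes $\Psi(\mu):=\varphi(\mu)+pH(\mu)-p\|B\mu-z\|^2$ on $\Delta$, then
$$\Psi(\lambda)-\Psi(\mu)\ge p\|\sqrt\lambda-\sqrt\mu\|^2+p\|B(\lambda-\mu)\|^2\quad\mbox{for all }\mu\in\Delta.$$
\end{Lemma}
{\it Proof} The entropy has infinite slope at the relative boundary of $\Delta$. Hence all $\lambda_i$ are positive and $\la\nabla\Psi(\lambda),\mu-\lambda\ra=0$. Expanding the three terms of $\Psi$ at $\lambda$ gives
$$\Psi(\lambda)-\Psi(\mu)\ge p\sum_i\mu_i\ln(\mu_i/\lambda_i)+p\|B(\lambda-\mu)\|^2.$$
By $\ln u\le u-1$, the sum is at least $2-2\sum_i\sqrt{\lambda_i\mu_i}=\|\sqrt\lambda-\sqrt\mu\|^2$. \h

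\medskip
We also use three facts about a $k\times d$ \emph{Gaussian matrix} $G$, that is, a matrix with independent $N(0,1)$ entries. For the first two see \cite{DS}, and for the third see \cite{LMPV}.\\[1ex]
{\bf(G1)} If $F$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\Pr\{F(G)\ge\E F(G)+u\}\le e^{-u^2/2}$ for $u\ge0$.\\[1ex]
{\bf(G2)} $\E\|G\|\le\sqrt k+\sqrt d$. If $d\le k$, the expected least singular value is at least $\sqrt k-\sqrt d$.\\[1ex]
{\bf(G3)} For a bounded set $K\subset\R^d$ and a standard Gaussian vector $\xi\in\R^d$,
$$\E\sup_{z\in K}\big|\|Gz\|-\sqrt k\|z\|\big|\le C\,\E\sup_{z\in K}|\la\xi,z\ra|.$$

\section{Log-Exponential Majorization on Growing Subspaces}

In this section we prove the deterministic upper bound. For a subspace $V$ and $p>0$, define
$$\Phi_V(x,p):=p\ln\sum_{i=1}^m\exp\Big(\frac{f_i(x)}p+1-\|P_Va_i\|^2\Big).$$
Then $f\le\Phi_V(\cdot,p)\le f+pL$, and this majorization tightens as $V$ grows. The term $-\|P_Va_i\|^2$ plays the role of the second-order corrections used with exponential weights in online learning \cite{CMS}. The principle that a direction of large curvature can be learned and charged to the norms of the rows appears in \cite{KOS1,KOS2}. Here that charge is built into the function being minimized.

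\medskip
\noindent{\bf Algorithm 1.}
\begin{center}
\begin{tabular}{|l|}
\hline
INPUT: a known subspace $V_0$, $\delta>0$, $T\ge2$\\
set $p:=\delta/(4L)$\\
{\bf for} $t=0,\ldots,T-1$ {\bf do}\\
\qquad find $x_t:=\mbox{argmin}_{x\in V_t}\Phi_{V_t}(x,p)$\\
\qquad define $\lambda_t\in\Delta$ by $\lambda_{t,i}\propto\exp\big(f_i(x_t)/p-\|P_{V_t}a_i\|^2\big)$\\
\qquad compute $g_t$ and $V_{t+1}$ by \eqref{step}\\
{\bf end for}\\
OUTPUT: $V_T$\\
\hline
\end{tabular}
\end{center}

\begin{Proposition}\label{det}
Suppose that $\min_{V_0}f\le f_*+\delta$ and $\min_{V_T}f>f_*+\delta/2$ in Algorithm 1. Then $\psi_{V_t}(\lambda_t)\ge f_*+\delta/4$ for all $t<T$, and
$$\sum_{t=1}^{T-1}\|g_t\|\le12L.$$
\end{Proposition}
{\it Proof} Define $x_T$ and $\lambda_T$ by the same rules, and put $M_t:=\Phi_{V_t}(x_t,p)$ and
$$\Psi_t(\lambda):=\psi_{V_t}(\lambda)+pH(\lambda)+p\sum_i\lambda_i\big(1-\|P_{V_t}a_i\|^2\big).$$
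Recall that $p\ln\sum_ie^{u_i/p}=\max_{\lambda\in\Delta}\{\la u,\lambda\ra+pH(\lambda)\}$, with the maximum at $\lambda_i\propto e^{u_i/p}$. Together with \eqref{id}, this gives $\Psi_t\le M_t$ on $\Delta$. The optimality condition for $x_t$ reads $x_t=P_{V_t}A^T\lambda_t$, so $\Psi_t(\lambda_t)=M_t$. Since $pL=\delta/4$, we have
$$f_*+\delta/2<M_T\le\cdots\le M_0\le f_*+5\delta/4,$$
and $\psi_{V_t}(\lambda_t)\ge M_t-pL\ge f_*+\delta/4$. In particular, $g_t\ne0$ by Lemma \ref{basic}.

Put $s_t:=\sqrt{\lambda_t}$, $\alpha_t:=Ag_t/\|g_t\|\in[-1,1]^m$ and $d_t:=(M_t-M_{t+1})/p$. Then $\sum_{t<T}d_t\le3L$. We have $\Psi_t(\lambda)-\Psi_{t+1}(\lambda)\ge p\sum_i\lambda_i\alpha_{t,i}^2$. Using this at $\lambda_{t+1}$, and Lemma \ref{ent} for $\Psi_t$, we obtain
$$d_t\ge\|s_{t+1}-s_t\|^2+\|s_{t+1}\circ\alpha_t\|^2.$$
The triangle inequality then gives $\|s_t\circ\alpha_t\|\le\sqrt{2d_t}$.

Let $1\le t<T$. Since $A^T\lambda_{t-1}\in V_t$, we have $\la\lambda_{t-1},\alpha_t\ra=0$, while $\la\lambda_t,\alpha_t\ra=\|g_t\|$. With $w:=s_t-s_{t-1}$, it follows that
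\begin{align*}
\|g_t\|&=\la\lambda_t-\lambda_{t-1},\alpha_t\ra=2\la w,s_t\circ\alpha_t\ra-\la w\circ w,\alpha_t\ra\\
&\le2\sqrt{2d_{t-1}d_t}+d_{t-1}\le2d_{t-1}+2d_t.
\end{align*}
Summing over $t$ completes the proof. \h

\begin{Theorem}\label{detup}
For all $m,n$ and $0<\eps\le1/4$, a deterministic algorithm finds an $\eps$-solution of \eqref{P} with at most $C\min\{n,\,1/\eps,\,(L^2/\eps)^{1/3}\}$ queries.
\end{Theorem}
{\it Proof} Under the assumptions of Proposition \ref{det}, Lemma \ref{basic} gives $\sum_{t<T}\|g_t\|^{-2}\le64/\delta$. Since $\|g_t\|\le1$, this implies $T\le64/\delta$. Moreover, by H\"older's inequality,
$$(T-1)^3\le\Big(\sum_{t=1}^{T-1}\|g_t\|\Big)^2\sum_{t=1}^{T-1}\|g_t\|^{-2}\le\frac{9216L^2}\delta<\frac{21^3L^2}\delta.$$
Therefore Algorithm 1 with $T:=1+\lceil\min\{64/\delta,\,21(L^2/\delta)^{1/3}\}\rceil$ turns the estimate $\min_{V_0}f\le f_*+\delta$ into $\min_{V_T}f\le f_*+\delta/2$.

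Start from the subspace $\{0\}$ and run Algorithm 1 for $\delta=1,1/2,1/4,\ldots$ as long as $\delta>\eps/2$, passing each output to the next run. Return the minimizer of $f$ on the last subspace. The costs are dominated by geometric series, with total at most $C\min\{1/\eps,(L^2/\eps)^{1/3}\}$. If $n$ is smaller than this, read the whole matrix instead. \h

\section{A Faster Randomized Algorithm}

In this section we replace $L^2$ by $L$. The algorithm adds to the entropy a quadratic penalty computed from a random sketch of the points. A sketch controls one combination of $m$ vectors only up to an error proportional to $\sqrt L$. Part (ii) of the next lemma shows that this factor disappears when many combinations are treated together and $O(L)$ directions are discarded. The proof uses Maurey's sampling argument \cite{Pis}. A related benefit of high rank is known in joint sparse recovery \cite{DE}.

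\begin{Lemma}\label{sketch}
Let $z_1,\ldots,z_m\in\R^n$ have norm at most $1$, let $j:=\lceil16L\rceil$, and let $G$ be a $T\times n$ Gaussian matrix with $T\ge j$. With probability at least $1-2e^{-4L}$, both of the following hold.\\[1ex]
{\rm\bf(i)} $\|Gz\|^2\le2T\|z\|^2+CL$ for every $z$ in the convex hull of the $z_i$.\\[1ex]
{\rm\bf(ii)} For every matrix $X=\sum_iz_iW_i^T$, where the $W_i$ are vectors of a common dimension, there is a subspace $U\subset\R^n$ with $\dim U\le j$ and
$$\|(I-P_U)X\|_F^2\le\frac CT\Big[\|GX\|_F^2+\Big(\sum_i\|W_i\|\Big)^2\Big].$$
\end{Lemma}
{\it Proof} {\bf(i)} The supremum of $\|Gz\|-\sqrt T\|z\|$ over the convex hull is a $1$-Lipschitz function of $G$. By (G3) its mean is at most $C\sqrt L$. By (G1), assertion (i) fails with probability at most $e^{-4L}$.\\[1ex]
{\bf(ii)} Put $k:=\lfloor T/4\rfloor$. Let $E$ be the span of a $k$-tuple of the $z_i$, and suppose that $\dim E\ge j$. Let $F(G)$ be the minimum of $\|GQ\|_F$ over matrices $Q$ with $j$ orthonormal columns in $E$. This function is $1$-Lipschitz, and $\E F(G)\ge\sqrt{jT}/2$ by (G2). If the restriction $G|_E$ has $j$ singular values below $\sqrt T/4$, then $F(G)<\sqrt{jT}/4$. By (G1) this has probability at most $e^{-jT/32}\le e^{-LT/2}$. There are $m^k\le e^{LT/4}$ tuples. Hence, except with probability $e^{-LT/4}\le e^{-4L}$, for the span $E$ of every $k$-tuple the map $G|_E$ has fewer than $j$ singular values below $\sqrt T/4$. Assume this together with (i), so that $\|Gz_i\|^2\le CT$.

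Let $\omega:=\sum_i\|W_i\|$, which we may assume positive. Let $\widehat X$ be the average of $k$ independent matrices, each equal to $\omega z_iW_i^T/\|W_i\|$ with probability $\|W_i\|/\omega$. Its mean is $X$. Bounding variances by second moments shows that some realization satisfies
$$\|\widehat X-X\|_F^2+\frac1T\|G(\widehat X-X)\|_F^2\le\frac{C\omega^2}T.$$
The columns of $\widehat X$ lie in the span $E$ of a $k$-tuple. Let $U$ be spanned by the right singular vectors of $G|_E$ whose singular values are below $\sqrt T/4$. Then $\|(I-P_U)\widehat X\|_F\le4\|G\widehat X\|_F/\sqrt T$, and (ii) follows from the triangle inequality. \h

\medskip
In the next algorithm, $\kappa\in(0,1/16]$ is an absolute constant fixed in the proof below.

\medskip
\noindent{\bf Algorithm 2.}
\begin{center}
\begin{tabular}{|l|}
\hline
INPUT: a known subspace $V_0$, $\delta>0$, $T\ge2$\\
set $\ox:=\mbox{argmin}_{V_0}f$ and $q:=\kappa\delta/L$\\
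draw a $T\times n$ Gaussian matrix $G$ and obtain $AG^T$ with $T$ queries\\
{\bf for} $t=0,\ldots,T-1$ {\bf do}\\
\qquad let $\lambda_t$ maximize $\Theta_t(\lambda):=\psi_{V_t}(\lambda)+qH(\lambda)-q\|G(A^T\lambda-\ox)\|^2$ on $\Delta$\\
\qquad compute $g_t$ and $V_{t+1}$ by \eqref{step}\\
{\bf end for}\\
OUTPUT: the subspace $V$ returned by Algorithm 1 on input $V_T,\delta,T$\\
\hline
\end{tabular}
\end{center}

\begin{Proposition}\label{ran}
There are absolute constants $\kappa$ and $C_1$ with the following property. Suppose that $\min_{V_0}f\le f_*+\delta$ and
$$T\ge C_1\big[(L/\delta)^{1/3}+L^2\ln^2(eL)\big].$$
Then Algorithm 2 uses at most $5T$ queries, and with probability at least $1-2e^{-4L}$ its output satisfies $\min_Vf\le f_*+\delta/2$.
\end{Proposition}
{\it Proof} The query count is clear. Since $f(\ox)\le f(0)=1$, the vectors $z_i:=a_i-\ox$ have norm at most $1$. We take $C_1\ge68$, so that $T\ge4j$, and assume that the conclusions of Lemma \ref{sketch} hold. Put $M_t:=\max_\Delta\Theta_t$ for $0\le t\le T$. This sequence is nonincreasing.

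\medskip
\noindent{\bf Step 1.} \emph{If $\kappa$ is small enough and $M_T\le f_*+\delta/8$, then $\min_Vf\le f_*+\delta/2$.}

Suppose that the conclusion fails. Apply Proposition \ref{det} and Lemma \ref{basic} to the final run of Algorithm 1. They provide a subspace $V'\supset V_T$ and $\lambda\in\Delta$ such that, with $g:=(I-P_{V'})A^T\lambda$,
$$\psi_{V'}(\lambda)\ge f_*+\delta/4,\qquad\|g\|\le\frac{12L}{T-1},\qquad\|P_{V'}A^T\lambda-\ox\|^2\le\delta\le64\|g\|^2.$$
Thus $\|A^T\lambda-\ox\|^2\le65\|g\|^2$. Since $T\ge4j$, Lemma \ref{sketch}(i) gives $\|G(A^T\lambda-\ox)\|^2\le C_2L$, where $C_2$ depends on neither $\kappa$ nor $C_1$. It follows that
$$M_T\ge\Theta_T(\lambda)\ge f_*+\delta/4-\kappa C_2\delta.$$
This is a contradiction if $\kappa<1/(8C_2)$. We fix such a $\kappa$. The constants $C$ below may depend on $\kappa$ but not on $C_1$.

\medskip
\noindent{\bf Step 2.} \emph{If $C_1$ is large enough, then $M_T\le f_*+\delta/8$.}

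Suppose not. By \eqref{id}, $M_0\le f(\ox)+qL\le f_*+17\delta/16$, so $M_0-M_T\le\delta$. Also $\psi_{V_t}(\lambda_t)\ge M_t-qL\ge f_*+\delta/16$, so Lemma \ref{basic} applies with $\sigma=1/16$. Put $s_t:=\sqrt{\lambda_t}$. For $t<t'<T$ we have $\Theta_{t'}\le\Theta_t$, and Lemma \ref{ent} yields
\begin{equation}\label{move}
\|s_{t'}-s_t\|^2+\|GA^T(\lambda_{t'}-\lambda_t)\|^2\le(M_t-M_{t'})/q.
\end{equation}
The set $\{0,\ldots,T-1\}$ contains at least $T/(8j)$ disjoint windows of $4j$ consecutive indices. By averaging, one of them, which we relabel as $1,\ldots,4j$, satisfies both
\begin{equation}\label{window}
D:=\frac{M_1-M_{4j}}q\le\frac{CL^2}T\qquad\mbox{and}\qquad\sum_{t=1}^{4j}\|g_t\|^{-2}\le\frac{CL}{\delta T}.
\end{equation}

Let $\bar s$ be the coordinatewise maximum of $s_1,\ldots,s_{4j}$. We bound it by the Rademacher--Menshov decomposition. Each $s_t-s_1$ is a sum of increments $s_{1+2^r(l+1)}-s_{1+2^rl}$ within the window, at most one for each integer $0\le r\le\log_2(4j)$. For fixed $r$, the squared norms of all these increments add up to at most $D$ by \eqref{move}. So the coordinatewise maximum of their absolute values has norm at most $\sqrt D$. Since $T\ge L^2\ln^2(eL)$, we get
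$$\|\bar s\|\le1+(1+\log_2(4j))\sqrt D\le C.$$

Let $X$ be the matrix with columns $A^T(\lambda_{2l}-\lambda_{2l-1})$ for $l=1,\ldots,2j$. Then $X=\sum_iz_iW_i^T$ with $W_{i,l}:=\lambda_{2l,i}-\lambda_{2l-1,i}$, because $\sum_iW_i=0$. We have $|W_{i,l}|\le2\bar s_i|s_{2l,i}-s_{2l-1,i}|$. Hence \eqref{move} and the Cauchy--Schwarz inequality give
$$\sum_i\|W_i\|\le2\|\bar s\|\sqrt D\le C\sqrt D,\qquad\|GX\|_F^2\le D.$$
By Lemma \ref{sketch}(ii), there is a subspace $U$ with $\dim U\le j$ and $\|(I-P_U)X\|_F^2\le CL^2/T^2$. By Lemma \ref{basic}, the $l$th column of $X$ is within $2\sqrt\delta$ of $\hat g_l:=g_{2l}-g_{2l-1}$. Therefore
$$\sum_{l=1}^{2j}d(\hat g_l;U)^2\le C\Big(\frac{L^2}{T^2}+L\delta\Big).$$

The $2j$ vectors $\hat g_l$ are mutually orthogonal, and $\|\hat g_l\|\ge\|g_{2l}\|$. Thus the numbers $\rho_l:=d(\hat g_l;U)/\|\hat g_l\|\in[0,1]$ satisfy $\sum_l\rho_l\ge\sum_l\rho_l^2\ge2j-\dim U\ge j$. The Cauchy--Schwarz inequality and \eqref{window} now give
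$$j^2\le C\Big(\frac{L^2}{T^2}+L\delta\Big)\frac L{\delta T},\qquad\mbox{and so}\qquad1\le C\Big(\frac L{\delta T^3}+\frac1T\Big).$$
This is false when $C_1$ is large, which completes the proof. \h

\begin{Theorem}\label{ranup}
For all $m,n$ and $0<\eps\le1/4$, a randomized algorithm finds an $\eps$-solution of \eqref{P} with probability at least $2/3$, using at most $C[(L/\eps)^{1/3}+L^2\ln^3(eL)]$ queries.
\end{Theorem}
{\it Proof} Halve $\delta$ as in the proof of Theorem \ref{detup}. Use Algorithm 1 while $\delta>\eps L$, at a total cost of at most $C(L/\eps)^{1/3}$. For the remaining values of $\delta$, use Algorithm 2 with a fresh matrix $G$ and the least $T$ allowed by Proposition \ref{ran}. There are at most $2+\log_2L\le2L$ such values. Summing their costs gives the stated bound. The probability that some run fails is at most $4Le^{-4L}<1/3$. \h

\section{Lower Bounds for Deterministic Algorithms}

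In this section we show that Theorem \ref{detup} is sharp, by constructing the matrix while the algorithm runs, in the manner of \cite{NY}.

Let the algorithm ask $(x_t,y_t)$ for $t=1,\ldots,T$ and return $x_{T+1}$. Put $Y_0:=\{0\}$ and $Y_t:=\spn\{y_1,\ldots,y_t\}$. Round $t\le T+1$ takes place after the $t$th query, or the output, has been seen. In it we choose finitely many \emph{columns} $u\in Y_{t-1}^\perp\subset\R^m$. Each column receives a unit \emph{direction} $e\in\R^n$ that is orthogonal to $x_1,\ldots,x_t$ and to all directions chosen before it. Let
$$\widetilde A:=\sum ue^T,$$
where the sum is over all rounds. Then $\widetilde Ax_t$ depends only on the rounds before $t$, and $\widetilde A^Ty_t$ depends only on the rounds up to $t$. So every query can be answered in time, consistently with the final matrix. The squared norm of the $i$th row of $\widetilde A$ is $\sum u_i^2$.

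We use telescoping columns $v_{t-1}-v_t$, as do Kornowski and Shamir \cite{KS}. The new point is the choice of $v_t$. It leaves almost all untouched rows untouched for one more round, so that a large $m$ can be spent slowly.

\begin{Theorem}\label{detlow}
There is $c>0$ such that, for $0<\eps\le1/4$, $m\ge1/\eps$ and
\begin{equation}\label{Tsmall}
1\le T\le c\min\{n,\,1/\eps,\,(\ln^2m/\eps)^{1/3}\},
\end{equation}
no deterministic algorithm solves the separation problem with margin $\sqrt{2\eps}$ in $T$ queries.
\end{Theorem}
{\it Proof} Put $\beta:=\min\{1/2,\,(\ln m)/(12T)\}$, so that $(1-\beta)^T\ge e^{-2\beta T}\ge m^{-1/6}$. Let $S_0:=\{1,\ldots,m\}$ and $v_0:=(\beta,\ldots,\beta)$. In round $t\le T$, consider the polytope
\begin{equation}\label{poly}
\{v\in Y_t^\perp\ |\ -1\le v_i\le\beta\mbox{ for }i\in S_{t-1},\ v_i=0\mbox{ for }i\notin S_{t-1}\}.
\end{equation}
Let $v_t$ be a vertex maximizing the sum of the coordinates, and put $S_t:=\{i\ |\ v_{t,i}=\beta\}$. The polytope contains $0$, so this sum is nonnegative. Hence at most $\beta|S_{t-1}|$ coordinates of $v_t$ equal $-1$. Since $v_t$ is a vertex, at most $\dim Y_t\le T$ of its coordinates in $S_{t-1}$ lie strictly between $-1$ and $\beta$. Thus $|S_t|\ge(1-\beta)|S_{t-1}|-T$, and
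$$|S_T|\ge m^{5/6}-T^2>0$$
for small $c$, because $T^2\le c^2m^{2/3}(\ln m)^{4/3}$.

Set $v_{T+1}:=0$ and $S_{T+1}:=\emptyset$. In round $t\le T+1$ use the single column $u_t:=v_{t-1}-v_t\in Y_{t-1}^\perp$, with direction $e_t$. The directions exist because $n\ge2T+2$. If $i\in S_{t-1}\setminus S_t$, then the $i$th coordinates of $v_0,v_1,\ldots$ are $\beta,\ldots,\beta,v_{t,i},0,\ldots,0$. So the squared norm of row $i$ is
\begin{equation}\label{nu}
\nu_i:=(\beta-v_{t,i})^2+v_{t,i}^2\le4.
\end{equation}
Take $A:=\widetilde A/2$. Since $\sum_tu_t=v_0$, the unit vector $(T+1)^{-1/2}\sum_te_t$ has margin $\beta/(2\sqrt{T+1})$. The square of this margin is at least
$$\min\Big\{\frac1{32T},\,\frac{\ln^2m}{1152\,T^3}\Big\}\ge2\eps$$
for small $c$. On the other hand, $Ax_{T+1}$ is a combination of $u_1,\ldots,u_T$, all of which vanish on $S_T$. The algorithm therefore fails. \h

\medskip
In the classical problem the algorithm learns the exact norms $\|a_i\|$, and Lemma \ref{red} no longer applies. We will complete the construction so that all rows have the same norm. This requires changing the diagonal of a positive semidefinite matrix while keeping a given subspace in its kernel. Problems of this kind are studied in \cite{SCPW} under an incoherence assumption, which arbitrary queries need not satisfy.

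For a symmetric matrix $M$, let $\tr_+M$ be the sum of its positive eigenvalues. This is a subadditive function of $M$.

\begin{Lemma}\label{flex}
Let $T\ge1$ be an integer, let $\eta\ge1$, and let $Y\subset\R^m$ be a subspace with $\dim Y\le T$. Put $P:=I-P_Y$. Call an index $i$ flexible for $Y$ if there is a symmetric matrix $Z$ with $-P/\eta\preceq Z\preceq4P$ whose diagonal is the $i$th standard unit vector. Then fewer than $22T^2\eta$ indices are not flexible.
\end{Lemma}
{\it Proof} Suppose that a diagonal matrix $D$ has $N$ diagonal entries that are at least $\alpha>0$. The corresponding coordinate subspace meets $Y^\perp$ in dimension at least $N-T$, so
\begin{equation}\label{inter}
\tr_+(PDP)\ge\alpha(N-T).
\end{equation}
The diagonals of the matrices with $-P/\eta\preceq Z\preceq4P$ form a compact convex set. If $i$ is not flexible, strict separation gives a diagonal matrix $D^i$ with
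$$D^i_{ii}>\max_Z\tr(D^iZ)=4\tr_+(PD^iP)+\eta^{-1}\tr_+(-PD^iP).$$
Scale it so that $D^i_{ii}=1$. Then $\tr_+(PD^iP)<1/4$ and $\tr_+(-PD^iP)<\eta$. By \eqref{inter} applied to $-D^i$, at most $T+4T\eta\le5T\eta$ indices $k$ satisfy $D^i_{kk}\le-1/(4T)$. Join $i$ to each such $k$ that is not flexible.

This defines a graph of average degree at most $10T\eta$ on the indices that are not flexible. If it has at least $22T^2\eta$ vertices, then by Tur\'an's theorem it has an independent set $J$ of size $2T$. The diagonal entries of $D:=\sum_{i\in J}D^i$ on $J$ are at least $1/2$, so \eqref{inter} gives $\tr_+(PDP)\ge T/2$. Subadditivity gives $\tr_+(PDP)<T/2$, a contradiction. \h

\begin{Theorem}\label{classical}
There is $c>0$ such that, for $0<\eps\le1/4$, $m\ge\eps^{-3}$, $n\ge2m$ and $T$ as in \eqref{Tsmall}, no deterministic algorithm finds an $\eps$-solution of the classical problem in $T$ queries. This holds even if all $a_i$ are known to be unit vectors.
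\end{Theorem}
{\it Proof} Take $\eta:=4T^2$ and $P_t:=I-P_{Y_t}$. Repeat the construction of Theorem \ref{detlow}, but in \eqref{poly} replace $S_{t-1}$ by the set of its members that are flexible for $Y_t$. Then every member of $S_t$ is flexible for $Y_t$, and this is also true for $t=0$. By Lemma \ref{flex}, $|S_t|\ge(1-\beta)|S_{t-1}|-89T^4$. Since $T\le c\,m^{1/9}(\ln m)^{2/3}$ and $1/\eps\le m^{1/3}$, for small $c$ we have
\begin{equation}\label{many}
|S_T|\ge m^{5/6}-89T^5\ge17T^2/\eps.
\end{equation}

Besides $u_t$, round $t\le T+1$ now has further columns. We use auxiliary matrices $\Gamma_t$, starting with $\Gamma_0:=I$. Put $R_t:=S_{t-1}\setminus S_t$. The numbers $\nu_i$ of \eqref{nu} for $i\in R_t$ are determined in round $t$.

The first new column $w_t$ is a vertex of the polytope of vectors $w\in Y_{t-1}^\perp$ that are supported on $R_t$ and satisfy $|w_i|\le\sqrt{4-\nu_i}$ there. At most $t-1$ of the deficits
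$$\tau_i:=4-\nu_i-w_{t,i}^2\in[0,4],\qquad i\in R_t,$$
are nonzero. So the deficits of all rounds add up to at most $2T(T+1)\le\eta$. For $i\in R_t$, let $Z_i$ be a matrix showing that $i$ is flexible for $Y_{t-1}$. It vanishes on $Y_{t-1}$. Put
$$\Gamma_t':=\Gamma_{t-1}+\sum_{i\in R_t}\tau_iZ_i.$$
If $t\le T$, add the column $\pi_t:=\Gamma_t'y_t/\la y_t,\Gamma_t'y_t\ra^{1/2}$, taken to be $0$ if the denominator vanishes, and put $\Gamma_t:=\Gamma_t'-\pi_t\pi_t^T$. In round $T+1$, add instead the $m$ columns of $(\Gamma_{T+1}')^{1/2}$.

Let us check that these columns are well defined and lie in $Y_{t-1}^\perp$. Put $\mu_t:=1-\eta^{-1}\sum_{i\notin S_t}\tau_i\ge0$. Assume that $\Gamma_{t-1}$ vanishes on $Y_{t-1}$ and that $\Gamma_{t-1}\succeq\mu_{t-1}P_{t-1}$, as is true for $t=1$. Then $\Gamma_t'$ vanishes on $Y_{t-1}$ and $\Gamma_t'\succeq\mu_tP_{t-1}\succeq0$, which is what round $t$ requires. For $t\le T$ the matrix $\Gamma_t$ vanishes on $Y_t$, and for every $z\in\R^m$,
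$$\la z,\Gamma_tz\ra=\min_{\alpha\in\R}\la z+\alpha y_t,\Gamma_t'(z+\alpha y_t)\ra\ge\mu_t\|P_tz\|^2.$$
This closes the induction. All directions can be chosen because $n\ge2m\ge m+4T+3$.

By construction,
\begin{equation}\label{pad}
\sum_{t\le T}\pi_t\pi_t^T+\Gamma_{T+1}'=I+\sum_i\tau_iZ_i\preceq17T^2I.
\end{equation}
The $i$th diagonal entry of this matrix is $1+\tau_i$. Hence row $i\in R_t$ of $\widetilde A$ has squared norm $\nu_i+w_{t,i}^2+1+\tau_i=5$. The rows of $A:=\widetilde A/\sqrt5$ are unit vectors, so the values $f_i(x_t)=1+\|x_t\|^2-2\la a_i,x_t\ra$ can be supplied in time.

The same unit vector as before has margin $\gamma:=\beta/\sqrt{5(T+1)}$, and $\gamma^2\ge4\eps$ for small $c$. Thus $f_*\le1-4\eps$. Let $x:=x_{T+1}$. For $t\le T$ the columns $u_t$ and $w_t$ vanish on $S_T$, so only $\pi_1,\ldots,\pi_T$ contribute to $Ax$ on $S_T$. By \eqref{pad},
$$\sum_{i\in S_T}\la a_i,x\ra^2\le17T^2\|x\|^2.$$
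By \eqref{many}, some $i$ satisfies $\la a_i,x\ra\le\sqrt\eps\,\|x\|$. Consequently
$$f(x)\ge1+\|x\|^2-2\sqrt\eps\,\|x\|\ge1-\eps>(1+\eps)^2(1-4\eps),$$
and $x$ is not an $\eps$-solution. \h

\section{A Lower Bound for Randomized Algorithms}

In this section we show that the leading term in Theorem \ref{ranup} is sharp. The hard instance is built on a nearly square Gaussian matrix. The idea that the unexplored part of such a matrix hides its smallest singular value comes from Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}.

\begin{Lemma}\label{gauss}
Let $T\ge1$ and $N:=100(T+1)$, let $W$ be an $(N-1)\times N$ Gaussian matrix, and let $e$ be the first standard unit vector of $\R^N$. A randomized algorithm that makes $T$ queries $(x,y)\mapsto(Wx,W^Ty)$ returns a vector $\hat x$ with $\|W\hat x\|<\la e,\hat x\ra/10$ with probability at most $1/5$.
\end{Lemma}
{\it Proof} We reveal more than is asked, and we treat $\hat x$ as one more vector to be multiplied by $W$. We keep subspaces $X\subset\R^N$ and $Y\subset\R^{N-1}$, initially $\{0\}$, such that $W$ is known on $X$, $W^T$ is known on $Y$, and $WX\subset Y$. They grow by moves of two kinds.

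A \emph{left move} takes a unit vector $y\perp Y$, reveals $W^Ty$ and adds $y$ to $Y$. A \emph{right move} takes a unit vector $x\perp X$, reveals $\xi:=(I-P_Y)Wx$ and adds $x$ to $X$. It then reveals $W^Ty$ for $y:=\xi/\|\xi\|$ and adds this $y$ to $Y$. Since $P_YWx$ was already known, a right move determines $Wx$. All requests can be served by at most $T$ left moves and $T+1$ right moves.

By rotation invariance and induction on the moves, given the past, the block of $W$ from $X^\perp$ to $Y^\perp$ is a Gaussian matrix. So in a left move, $W^Ty$ is a standard Gaussian vector in $X^\perp$. In a right move, $\|\xi\|^2$ has the $\chi^2$ distribution with $\nu:=N-1-\dim Y\ge N/2$ degrees of freedom, $y$ is uniform on the unit sphere of $Y^\perp$, and $W^Ty-\|\xi\|x$ is a standard Gaussian vector in the new $X^\perp$. These three quantities are conditionally independent.

Let $r_1,r_2,\ldots$ be the vectors $W^Ty$ revealed. Since $WX\subset Y$, we have $\|Wx\|^2=\sum_l\la r_l,x\ra^2$ for $x\in X$. Success therefore implies the event
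$$\mathcal E:=\Big\{\sum_l\la r_l,x\ra^2<\la e,x\ra^2/100\ \mbox{ for some $x$ in the final subspace $X$}\Big\}.$$

Consider a second experiment, generated by the same algorithm and the same conditional laws, except that each $\|\xi\|^2$ has $\nu+1$ degrees of freedom. Its subspaces $X$ and vectors $r_l$ can be produced by making the moves on an $N\times N$ Gaussian matrix $W'$. For this, use the same vectors $x$ in right moves and any admissible vectors in left moves, and draw the uniform directions in $\R^{N-1}$ separately. In this experiment, $\mathcal E$ implies that the first column of $W'$ is within $1/10$ of the span of the other columns. That distance is distributed as $|N(0,1)|$, so $\mathcal E$ has probability at most $0.08$.

The two relative entropies between $\chi^2_\nu$ and $\chi^2_{\nu+1}$ add up to $\frac12[\phi(\frac{\nu+1}2)-\phi(\frac\nu2)]$, where $\phi$ is the digamma function. This is at most $1/\nu$, since $\phi$ is increasing and $\phi(a+1)-\phi(a)=1/a$. By the chain rule, the relative entropy between the two experiments is at most $2(T+1)/N=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Thus $\mathcal E$ has probability at most $0.18$ in the first experiment. \h

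\begin{Theorem}\label{ranlow}
There is $c>0$ such that, for $0<\eps\le1/4$, $m\ge1/\eps$ and
$$1\le T\le c\min\{n,\,\eps^{-1/2},\,(\ln m/\eps)^{1/3}\},$$
no randomized algorithm with $T$ queries solves every instance of the separation problem with margin $\sqrt{2\eps}$ with probability at least $2/3$.
\end{Theorem}
{\it Proof} Let $N,W,e$ be as in Lemma \ref{gauss}. For small $c$ we have $200\le N\le\min\{n,\sqrt m\}$. We regard $\R^N$ as a subspace of $\R^n$ and ignore the components of queries and output orthogonal to it.

Put $\ell:=\min\{N-1,\lfloor(\ln m)/4\rfloor\}\ge2$. Split the coordinates of $\R^{N-1}$ into at most $2N/\ell$ blocks of size at most $\ell$. In the unit sphere of each block take a $1/2$-net with at most $5^\ell$ points. This gives at most $N5^\ell\le m$ unit vectors, which we list, with repetitions, as $u_1,\ldots,u_m$. Looking at the block on which a vector $v\in\R^{N-1}$ has the largest norm shows that
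$$\min_i\la u_i,v\ra\le-\theta\|v\|,\qquad\mbox{where }\theta:=\sqrt{\ell/(8N)}.$$
Define
$$a_i:=\frac1{6\sqrt N}\Big(\frac\theta{10}\,e+W^Tu_i\Big).$$
A query to $A$ can be answered with one query to $W$. If all entries of $A\hat x$ are positive, then $\|W\hat x\|<\la e,\hat x\ra/10$. By Lemma \ref{gauss}, any algorithm stopped after $T$ queries succeeds on this random matrix with probability at most $1/5$.

It remains to check that $A$ is usually an admissible instance. By (G1) and (G2), $\|W\|\le3\sqrt N$ except with probability $e^{-N/2}$, and then all $\|a_i\|\le1$. The kernel of $W$ is a uniformly distributed line. A coordinate of a uniform unit vector in $\R^N$ has density at most $\sqrt N/2$. Hence, except with probability $1/20$, the kernel contains a unit vector $x$ with $\la e,x\ra\ge1/(20\sqrt N)$. This vector has margin at least
$$\frac\theta{1200N}=\frac{\sqrt{\ell/8}}{1200\,N^{3/2}}\ge\sqrt{2\eps}$$
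for small $c$, whichever of its two values $\ell$ takes. So $A$ is admissible with probability at least $0.9$. An algorithm as in the statement would succeed with probability at least $0.6$, a contradiction. \h

\medskip
\noindent{\it Proof of Theorem \ref{main}} Since $m\ge4$, we have $L\le2\ln m$. If $\ln m\le\eps^{-1/6}$, then
$$L^2\ln^3(eL)\le CL^{7/3}\le C(L/\eps)^{1/3}\qquad\mbox{and}\qquad(\ln m/\eps)^{1/3}\le\eps^{-1/2}.$$
The upper bounds now follow from Theorems \ref{detup} and \ref{ranup}, Lemma \ref{red}, and the option of reading the whole matrix. The lower bounds follow from Theorems \ref{detlow}, \ref{classical} and \ref{ranlow}, Lemma \ref{red}, and the fact that each problem needs at least one query. \h

\section{Concluding Remarks}

We have determined the deterministic and randomized query complexities of the constrained Sylvester problem and of linear separation, in the ranges of Theorem \ref{main}. In these ranges, log-exponential smoothing with a geometrically decreasing parameter, as used in \cite{AGNR}, leads to optimal methods once it is modified and minimized over all directions seen so far. A power of $\ln m$ is part of the complexity itself, and its exponent depends on whether randomization is allowed.

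Some questions remain. Our randomized lower bound does not cover the classical problem, where the exact norms of the points are available. We have not determined the randomized complexity for $\ln m>\eps^{-1/6}$. Finally, the lower bounds apply to smallest intersecting balls of convex sets accessed through distances and weighted sums of projections, since points are convex sets, but our upper bounds are proved for points only.

\end{document}
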